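# Impulse Control of Many Brownian Inventories in a Shared Warehouse: The Sharp Logarithmic Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse holds $N$ parts whose inventories fluctuate as independent Brownian motions. Each inventory incurs a linear holding cost, must stay nonnegative, and can be raised or lowered by any amount at a fixed plus proportional cost. The total may never exceed the capacity of the warehouse. Putting a price on space separates the problem into single-part problems, which control bands solve, and gives a lower bound on the long-run average cost. We determine the error of this bound. Suppose that there are finitely many types of parts, each forming a nonvanishing fraction of the total, and that the capacity corresponds to a fixed positive price. Then the optimal total cost exceeds the bound by $(C+o(1))\log N$, with $C$ explicit. For identical parts without drift, $C=(h+\theta)S/(2\pi)$, where $h$ is the holding rate, $\theta$ the price of space, and $S$ the top of the band. The lower bound covers all nonanticipating policies. For identical parts, it is attained asymptotically by a policy that, apart from rare restarts, curtails only when the warehouse is full and then curtails the fullest part.

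*Subject classifications:* inventory/production: multi-item, stochastic; probability: diffusion.

## 1. Introduction and Motivation

An assembly plant keeps thousands of parts in one building. Planners expedite a part when it runs out and curtail shipments when stock piles up, and both actions carry fixed costs. Space is limited, but the limit applies to the parts together. Dividing the building into bins wastes space, because most bins are far from full most of the time. Charging each part a rent for space avoids the waste, but it keeps the total within capacity only on average. We ask what it costs to keep the total within capacity at every moment.

For a single part, Ormeci, Dai, and Vande Vate (2008) showed that a control band minimizes the average cost, even under a limit on inventory or on the size of adjustments. Their tool was Lagrangian relaxation, which is exact in their setting, and they proposed it as a general method for constrained stochastic control. The discounted problem had been solved by Harrison, Sellke, and Taylor (1983). Later work allows convex holding costs (Dai and Yao 2013) and quantity-dependent setup costs (He, Yao, and Zhang 2017), still for one part.

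With shared space the problem is an $N$-dimensional impulse control problem with a state constraint. Under independent bands the total inventory fluctuates by about $\sqrt N$, so one might expect to give up that much space as a safety margin. We prove that, when space is scarce and there are finitely many types of parts, the true loss is logarithmic in $N$, and we find its coefficient. Thus the relaxation is not exact and its error is unbounded, but its relative error is only of order $(\log N)/N$.

The logarithm has a simple explanation. Over a short time $r$ the total inventory fluctuates by about $\sqrt{Nr}$. Lowering every curtailment trigger by $\epsilon$ for that time releases about $N\epsilon\sqrt r$ units of space. A shift of order $N^{-1/2}$ therefore absorbs the fluctuation, whatever $r$ is. Because the trigger was optimally placed, the shift costs only about $N\epsilon^2=1$ per unit time. Each dyadic time scale between $1/N$ and $1$ contributes equally.

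Earlier work on shared storage with fixed costs includes heuristics and bounds for deterministic demand (Anily 1991), a semi-Markov formulation with heuristics for Poisson demand (Minner and Silver 2005), and optimization within the class of $(r,Q)$ policies (Zhao et al. 2007). We know of no earlier sharp estimate of the duality gap for such a stochastic model.

The accuracy of Lagrangian bounds is also studied for weakly coupled Markov decision processes, following Whittle (1988) and Weber and Weiss (1990). In terms of total cost, the general average cost guarantee there is $O(\sqrt N)$, and Hong et al. (2026) obtain $O(1)$ under nondegeneracy and stability conditions. Those results concern finite state spaces in discrete time and do not apply here.

Our policy is related to "Brownian bees," a particle system in which the outermost particle is repeatedly removed (Berestycki et al. 2022). Using a linearized Langevin approximation, Siboni, Sasorov, and Meerson (2021) predicted that the edge of that system has variance of order $(\log N)/N$, with all scales contributing. Their mechanism is the one behind our logarithm. We must establish it rigorously for the inventory system and show that no control can avoid it.

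Section 2 gives the model and the two main theorems. Section 3 collects estimates for a control band, and §4 uses them to bound the cost of every policy from below. Section 5 constructs a matching policy for identical parts. Section 6 treats several types, and §7 lists open questions.

## 2. Impulse Control with Shared Space

The netputs $X^i_t=\mu t+\sigma B^i_t$, $i=1,\dots,N$, are independent Brownian motions with $\sigma>0$, relative to a filtration that may carry additional randomness. A policy consists of stopping times $T_1\le T_2\le\cdots$ tending to infinity and, for each $j$, a part and an amount $\xi_j\ne0$ chosen at time $T_j$. The inventory $Z^i$ equals its initial value plus $X^i$ plus its adjustments. An adjustment costs $\phi(\xi)=K+k\xi$ if $\xi>0$ and $\phi(\xi)=L+l|\xi|$ if $\xi<0$, where $K,L>0$ and $k,l\ge0$. The holding rate is $h>0$. We minimize

$$\mathrm{AC}=\limsup_{H\to\infty}\frac1H\,\mathbb E\Big[\int_0^H h\sum_iZ^i_t\,dt+\sum_{T_j\le H}\phi(\xi_j)\Big]\tag{1}$$

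subject to

$$Z^i_t\ge0\ \text{ for all } i,\qquad Y(t):=M-\sum_iZ^i_t\ge0,\qquad t\ge0.\tag{2}$$

Paths are right continuous. Simultaneous adjustments of one part may be merged without raising the cost. Let $\mathrm{AC}^*_N$ be the infimum of (1). It does not depend on the initial state.

Fix a price $\theta>0$ and let $\Gamma f=\frac12\sigma^2f''+\mu f'$. We use the following result of Ormeci et al. (2008, Corollary 1, Lemma 1, and the proof of Lemma 2; our $v$ is their $-V$). For one part with holding rate $h+\theta$ and no space limit, a band $\{q,Q,S\}$ with $0<q\le Q<S$ is optimal. It raises the inventory from $0$ to $q$ and lowers it from $S$ to $Q$. If $g$ is its average cost and $s=S-Q$, there is a function $v$ on $[0,S]$, with $v'$ strictly concave, such that

$$\Gamma v+(h+\theta)z=g,\qquad v(0)-v(q)=K+kq,\qquad v(S)-v(Q)=L+ls,\tag{3}$$

$$v'(q)=-k,\qquad v'(Q)=v'(S)=l.\tag{4}$$

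Let $\varpi$ be the stationary density of this band and $m$ its mean. Let $a$ and $b$ be its rates of upward and downward adjustments. By Itô's formula, smooth functions $\psi$ satisfy

$$\varpi(\Gamma\psi)+a[\psi(q)-\psi(0)]+b[\psi(Q)-\psi(S)]=0.\tag{5}$$

This relation determines $\varpi$, $a$, and $b$ explicitly. In particular, $\mu+aq=bs$. With $\beta=2\mu/\sigma^2$, put

$$\Psi=\sigma^2+aq^2+bs^2,\qquad c=-v''(S)=\frac{h+\theta}{\mu}\Big(1-\frac{\beta s}{e^{\beta s}-1}\Big)>0.\tag{6}$$

When $\mu=0$, $c=(h+\theta)s/\sigma^2$.

We take $M=Nm$. The mean $m$ is continuous in $\theta$ and tends to zero as $\theta\to\infty$, so this covers every capacity per part below the mean inventory of an unconstrained part. The Lagrangian bound is $\mathcal L_N=N(g-\theta m)$. No other price gives a better bound, because independent bands cost $\mathcal L_N$ and use $M$ units of space on average. Equal dedicated bins exceed $\mathcal L_N$ by an amount proportional to $N$: the optimal band in $[0,m]$ has a mean $m'<m$ and costs at least $g-\theta m'$.

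**Theorem 1.** *For identical parts, fixed $\theta>0$, and $M=Nm$,*

$$\mathrm{AC}^*_N=\mathcal L_N+(C+o(1))\log N,\qquad C=\frac{\sigma^2c\,\Psi}{4\pi bs^2}.\tag{7}$$

*The fullest-first policy of §5 has cost $\mathrm{AC}^*_N+o(\log N)$. If $\mu=0$, then $C=(h+\theta)S/(2\pi)$.*

The last assertion follows from (7). When $\mu=0$, the density $\varpi$ is a trapezoid and $aq=bs=\sigma^2/(S+Q-q)$, so $\Psi=2Sbs$.

Now allow a fixed finite number of types $\kappa$, each with its own $\mu,\sigma,h,K,k,L,l$. Inventories are measured in units of space. There are $N_\kappa$ parts of type $\kappa$, and $N=\sum_\kappa N_\kappa$.

**Theorem 2.** *Fix $\theta>0$, let $M=\sum_\kappa N_\kappa m_\kappa$, and suppose that every $N_\kappa/N$ is bounded away from zero. Then*

$$\mathrm{AC}^*_N=\sum_\kappa N_\kappa(g_\kappa-\theta m_\kappa)+\left(\frac{\sum_\kappa N_\kappa\Psi_\kappa}{4\pi\sum_\kappa N_\kappa b_\kappa s_\kappa^2/(\sigma_\kappa^2c_\kappa)}+o(1)\right)\log N.\tag{8}$$

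## 3. Control Band Estimates

Until §6 the parts are identical. We measure inventory in units of $\sigma$, so that $\sigma=1$; this leaves (7) unchanged. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $N$, which is assumed large. The constant $\gamma>0$ may decrease from line to line. Set

$$n=Nb,\qquad w=(\log N)^{15},\qquad\tau=w^{12}/N,\qquad (a_0,a_1)=(a,b),$$

$$d(z)=\min(z,S-z)^+,\qquad E_t(z)=e^{-\gamma d(z)/\sqrt t},\qquad\chi_r(t)=\frac{t^2e^{-t/r}}{2r^3}.$$

The probability density $\chi_r$ has Laplace transform $\hat\chi_r(p)=(1+rp)^{-3}$. Integration by parts in (5) gives

$$\varpi(z)=2az+O(z^2),\qquad\varpi(S-z)=2bz+O(z^2).\tag{9}$$

For one part under the band and $\operatorname{Re}p>0$, let $f^0_p(z)$ and $f^1_p(z)$ be the expected $p$-discounted numbers of upward and downward adjustments from level $z$. Let $u_p(z)=\int_0^\infty e^{-pt}(\mathbb E_zZ_t-m)\,dt$. Then

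$$\Gamma f^\iota_p=pf^\iota_p,\qquad f^\iota_p(0)-f^\iota_p(q)=1-\iota,\qquad f^\iota_p(S)-f^\iota_p(Q)=\iota,\tag{10}$$

$$pu_p=z-m+\mu/p+qf^0_p-sf^1_p.\tag{11}$$

Consequently $\Gamma u_p=pu_p-(z-m)$, $u_p(0)=u_p(q)$, and $u_p(S)=u_p(Q)$. Also $\varpi(u_p)=0$ and $\varpi(f^\iota_p)=a_\iota/p$.

**Lemma 1.** *For small $\gamma$, the functions $f^\iota_p-a_\iota/p$ and $u_p$ extend analytically to $\mathcal D=\{|\arg(p+\gamma)|\le\pi/2+\gamma\}$. Let $\lambda_0=\sqrt{2p+\mu^2}+\mu$ and $\lambda_1=\lambda_0-2\mu$. For large $p\in\mathcal D$, the functions $f^0_p-e^{-\lambda_0z}$ and $f^1_p-e^{-\lambda_1(S-z)}$ are $O(e^{-\gamma\sqrt{|p|}})$ in $C^2[0,S]$.*

*Proof.* Problem (10) is a $2\times2$ linear system with entire coefficients, so its solution is meromorphic in $p$. For large $p$ with $|\arg p|\le3\pi/4$, use the two exponentials as a basis. The matrix is then the identity plus $O(e^{-\gamma\sqrt{|p|}})$. This gives the asymptotics and leaves finitely many poles in that sector.

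At a pole, the homogeneous problem has a solution $f\ne0$, and $\mathbb E_zf(Z_t)=e^{pt}f(z)$. The band process is regenerative with absolutely continuous cycle lengths, so the left side converges as $t\to\infty$. Hence $0$ is the only pole with $\operatorname{Re}p\ge0$. Finally, $pf^\iota_p\to a_\iota$ and $pu_p\to0$ as $p\downarrow0$. □

For large $p\in\mathcal D$ and real $\omega\ge1$, it follows that

$$u_p'(S)=-s\sqrt{2/p}+O(1/|p|),\qquad u_p'(Q)=O(1/|p|),\qquad\varpi(|u'_{i\omega}|^2)=\frac{\Psi+O(\omega^{-1/2})}{\omega^2}.\tag{12}$$

For the last formula, note that $pu_p'$ equals $1-q\lambda_0e^{-\lambda_0z}-s\lambda_1e^{-\lambda_1(S-z)}$ up to an exponentially small error. By (9), the squared modulus of the second term integrates, to leading order, to $q^2\int_0^\infty2az\cdot2\omega e^{-2\sqrt\omega z}dz=aq^2$. The third gives $bs^2$, and the cross terms are $O(\omega^{-1/2})$.

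We invert transforms by the following rule. Let $0\le r\le1$ and $j<3$, and write $\bar t=t+r$. If $\hat F$ is analytic on $\mathcal D$, then

$$|\hat F(p)|\lesssim\frac{(1+|p|)^{j-1}e^{-\gamma d(z)\sqrt{|p|}}}{(1+r|p|)^3}\quad\Longrightarrow\quad|F(t)|\lesssim e^{-\gamma t}\,\bar t^{\,-j}E_{\bar t}(z).\tag{13}$$

The same holds with both factors involving $z$ omitted. To verify (13), integrate along rays at angles $\pm(\pi/2+\gamma)$, issuing from $1/\bar t$ if $t\le1$ and from $-\gamma$ otherwise.

We need two families of test functions.

**Inventory functions.** A *filter* is an analytic function $\alpha$ on $\mathcal D$, real on the real axis, with $|\alpha(p)|\lesssim(1+|p|)^{1/2}(1+\tau|p|)^{-3}$. Let $\check\alpha$ be its inverse transform, and let $F=F^\alpha$ have transform $\alpha u_p$. Then $F(0,\cdot)=0$, the band's adjustments leave $F$ unchanged, and $\Gamma F-F_t=-\check\alpha(t)(z-m)$. With $r=\tau$,

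$$\begin{aligned}|F_z|&\lesssim e^{-\gamma t}\big(\bar t^{\,-1/2}+\bar t^{\,-1}E_{\bar t}\big),\\ |\check\alpha|+|F_t|+|F_{zz}|+\bar t^{\,1/2}|F_{tz}|&\lesssim e^{-\gamma t}\,\bar t^{\,-3/2}.\end{aligned}\tag{14}$$

**Counting functions.** Let $\tau\le r\le1$. The first kind has transform $\hat\chi_r(f^\iota_p-a_\iota/p)$. It vanishes at $t=0$ and satisfies $\Gamma F-F_t=a_\iota\chi_r$. It drops by $\chi_r(t)$ at a band adjustment in direction $\iota$ and is unchanged by the other one.

The second kind is $F(t,z)=\nu^\iota(t+r,z)-a_\iota$, where $\nu^\iota(t,z)-a_\iota$ is the inverse transform of $f^\iota_p-a_\iota/p$ for $t>0$. Thus $\nu^\iota$ is the intensity of adjustments. Here $\Gamma F=F_t$, $\varpi(F)=0$, and band adjustments leave $F$ unchanged. Both kinds satisfy

$$|F_z|\lesssim e^{-\gamma t}\,\bar t^{\,-3/2}E_{\bar t},\qquad|F_t|+\bar t^{\,1/2}|F_{tz}|\lesssim e^{-\gamma t}\,\bar t^{\,-2}.\tag{15}$$

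Extend every test function to $z>S$ by $F(t,S)+F_z(t,S)\sqrt r\tanh((z-S)/\sqrt r)$. The bounds on $F_z$ persist. Above $S$, the quantity $|F_t|+|F_{zz}|$ is at most a constant times $r^{-1/2}$ times the bound on $F_z$.

Now consider any policy, and let adjustment $j$ move a part from $z_j$ to $z_j'$. Itô's formula gives

$$\begin{aligned}\sum_i\big[F(0,Z^i_t)-F(t,Z^i_{0-})\big]={}&\zeta(t)+\sum_i\int_0^t(\Gamma F-F_t)(t-u,Z^i_u)\,du\\&+\sum_{T_j\le t}\big[F(t-T_j,z_j')-F(t-T_j,z_j)\big],\end{aligned}\tag{16}$$

where $\zeta(t)=\sum_i\int_0^tF_z(t-u,Z^i_u)\,dB^i_u$. We write $\zeta^\alpha$ when $F=F^\alpha$.

Let $J^0$ and $J^1$ count upward and downward adjustments. We measure departures from the band by $U(t)=\sum_i(1+Z^i_t)1\{Z^i_t>S\}$ and by the numbers $\varepsilon_j\ge0$ with

$$\varepsilon_j^2=\begin{cases}1\wedge[z_j+(z_j'-q)^2]&\text{for an upward adjustment},\\1\wedge[(z_j-S)^2+(z_j'-Q)^2]&\text{for a downward adjustment}.\end{cases}$$

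**Lemma 2.** *Let $H\ge N$, let $T_*\le H$ be a stopping time, and write $\bar{\mathbb E}W=H^{-1}\mathbb E\int_0^{T_*}W(t)\,dt$. Suppose that*

$$H^{-1}\mathbb E\sum_{T_j\le T_*}\varepsilon_j\lesssim w^2\sqrt N,\qquad\bar{\mathbb E}U\lesssim w^2.\tag{17}$$

(a) *For continuous $f$ on $[0,S]$, extended by zero,*
$$\bar{\mathbb E}\sum_if(Z^i)=N\varpi(f)\,\bar{\mathbb E}1+O(w^2\sqrt N\|f\|_{L^1}).$$

(b) *For a filter $\alpha$, let $I(\alpha)=\frac\Psi\pi\int_1^{1/\tau}|\alpha(i\omega)|^2\omega^{-2}d\omega$. Then*

$$\int_0^\infty\bar{\mathbb E}\sum_iF^\alpha_z(u,Z^i)^2\,du=NI(\alpha)\,\bar{\mathbb E}1+O(N).\tag{18}$$

*The range $u>1/\log N$ contributes $O(N\log\log N)$. Moreover, $\bar{\mathbb E}(\zeta^\alpha)^2\le NI(\alpha)+O(N)$.*

*Proof.* (a) Solve $\Gamma\psi=f-\varpi(f)$ with $\psi(0)=\psi(q)=0$. Then $|\psi'|\lesssim\|f\|_{L^1}$, and (5) gives $\psi(S)=\psi(Q)$. Extend $\psi$ by $\psi(S)+\psi'(S)\tanh(z-S)$. Adjustment $j$ changes $\psi$ by $O(\varepsilon_j\|f\|_{L^1})$. Apply Itô's formula to $\sum_i\psi(Z^i)$ and use (17).

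(b) Apply (a) to $F_z(u,\cdot)^2$. By (14), the errors integrate to $O(w^2\sqrt{N/\tau})$, and the parts above $S$ contribute $O(w^2/\tau)$. Both are $O(N)$. Plancherel's identity and (12) give $\int\varpi(F_z^2)\,du=I(\alpha)+O(1)$. The tail estimate follows from $\varpi(F_z^2)\lesssim e^{-\gamma u}/(u+\tau)$. The last assertion follows from the Itô isometry. □

In particular,

$$|\alpha(i\omega)|^2=\tfrac\omega2\big(1+O(\omega^{-1/2}+\tau\omega)\big)\ \text{ on }[1,1/\tau]\quad\Longrightarrow\quad I(\alpha)\sim\frac{\Psi}{2\pi}\log N.\tag{19}$$

## 4. Lower Bound

We first show that the excess over $\mathcal L_N$ pays for unused space and for departures from the band.

**Proposition 1.** *For each $\eta\in(0,\frac12)$ there is $c_\eta>0$ with the following property. Under every feasible policy, the expected cost on $[0,H]$ is at least*

$$H\mathcal L_N+\mathbb E\Big[\int_0^H(\theta Y+c_\eta U)\,dt+\sum_{T_j\le H}R_j\Big]-O(N).\tag{20}$$

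*Here $R_j\ge c_\eta\varepsilon_j^2$ and $R_j\ge(1-2\eta)\frac c2y_j^2$, where $y_j=S-z_j$ for a downward adjustment with $\varepsilon_j\le c_\eta$, and $y_j=0$ otherwise.*

*Proof.* Extend $v$ with slope $l$ above $S$, and put

$$A_0(z)=v(z)-v(q)+k(z-q),\qquad A_1(z)=v(z)-v(Q)-l(z-Q).$$

By (3), (4), and strict concavity of $v'$, the function $A_0$ decreases from $K$ to $0$ on $[0,q]$ and is nondecreasing afterward, with $A_0'(0)<0<A_0''(q)$. The function $A_1$ decreases to $0$ on $[0,Q]$, increases to $L$ on $[Q,S]$, and is then constant. It has $A_1''(Q)>0$, $A_1'(S)=0$, and $A_1''(S-)=-c$.

The quantity $\phi(z'-z)+v(z')-v(z)$ equals $K-A_0(z)+A_0(z')$ if $z'>z$, and $L-A_1(z)+A_1(z')$ if $z'<z$. It is bounded below by a positive constant when $z'>S$, when $z'>z\ge q$, and when $z'<z\le Q$.

Let $\vartheta$ vanish on $[0,S]$ and have as its derivative the tent function on $[S,S+2\epsilon]$ with slopes $\pm(1-\eta)c$. Put $\tilde v=v-\vartheta$ and $R_j=\phi(\xi_j)+\tilde v(z_j')-\tilde v(z_j)$. For small fixed $\epsilon$, the preceding facts give both bounds on $R_j$. For $z>S$,

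$$\Gamma\tilde v+(h+\theta)z-g\ge\eta c/2-|\mu|c\epsilon+(h+\theta)(z-S)\ge c_\eta(1+z).$$

Apply Itô's formula to $\sum_i\tilde v(Z^i)$, using $h\sum_iZ^i=(h+\theta)\sum_iZ^i-\theta M+\theta Y$. □

*Proof of the lower bound in Theorem 1.* Fix $\eta$. It suffices to consider policies with $\mathrm{AC}\le\mathcal L_N+(C+1)\log N$. Take $T_*=H$. For each $N$ we choose $H$ so large that initial terms and bounded shifts of time have no effect on the estimates below. By Proposition 1,

$$\bar{\mathbb E}Y+\bar{\mathbb E}U+H^{-1}\mathbb E\sum_{T_j\le H}\varepsilon_j^2\lesssim\log N.\tag{21}$$

Because $K,L>0$, the mean rate of adjustments is $O(N)$. The Cauchy–Schwarz inequality gives $H^{-1}\mathbb E\sum\varepsilon_j\lesssim\sqrt{N\log N}$. Thus (17) holds.

*Step 1: Adjustments occur at nearly constant rates.* Apply (16) to a counting function of the first kind. By (15) and Lemma 2(a), the martingale term has mean square $O(N/r)$. Deviations of the adjustments contribute $O(\sqrt{N\log N/r})$ in mean, and parts above $S$ contribute $O(r^{-1}\log N)$. Hence

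$$\bar{\mathbb E}\,|\chi_r*dJ^\iota-Na_\iota|\lesssim N/w,\qquad\tau\le r\le1.\tag{22}$$

*Step 2: The noise has the same size under all these policies.* Take $\alpha(p)=-\hat\chi_\tau(p)\sqrt{(p+1)/2}$, $F=F^\alpha$, and $r_0=1/\log N$. Let $\zeta_0(t)$ be the part of $\zeta^\alpha(t)$ integrated over $[t-r_0,t]$. By (18) and (19),

$$\bar{\mathbb E}\zeta_0^2\sim\frac\Psi{2\pi}N\log N.\tag{23}$$

We also need uniform integrability. Let $\mathcal N_r(t)$ count the parts with $d(Z^i_t)\le\sqrt r$. The uncontrolled path of each such part ends outside $[0,S]$ at time $t+r$ with probability bounded below. In that case the part has been adjusted or is above $S$. Therefore

$$\mathcal N_r(t)\lesssim\mathbb E\big[r\,\chi_r*d(J^0+J^1)(t+2r)+U(t+r)\mid\mathcal F_t\big].$$

By (22), $\bar{\mathbb E}(\mathcal N_r-C'Nr)^+\lesssim Nr/w$ for all $r\ge\tau$ and a suitable constant $C'$. Sum over dyadic distances in (14). The quadratic variation of $\zeta_0$ then satisfies

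$$\bar{\mathbb E}\big(\langle\zeta_0\rangle-C''N\log N\big)^+=o(N\log N).$$

Stop the integral when its quadratic variation reaches $C''N\log N$. This writes $\tilde\zeta=\zeta_0/\sqrt{N\log N}$ as a term with bounded fourth moment plus a term tending to zero in mean square.

*Step 3: The noise must be absorbed by moving the trigger.* By (12) and (13), $F_z(t,S)=s\chi_\tau(t)+O(\bar t^{\,-1/2})$, while $F_z(t,q)$ and $F_z(t,Q)$ are $O(\bar t^{\,-1/2})$. An upward adjustment with $\varepsilon_j<1$ has $z_j\le\varepsilon_j^2$. Taylor's formula therefore gives, for every adjustment,

$$F(t,z_j')-F(t,z_j)=s\chi_\tau(t)y_j+O\big(\bar t^{\,-1/2}\varepsilon_j+\tau^{-1/2}\bar t^{\,-1}\varepsilon_j^2\big).$$

Apply (16) on $[t-r_0,t]$ and use $\sum_i(Z^i-m)=-Y$. We obtain

$$\Xi(t):=s\sum_{t-r_0<T_j\le t}\chi_\tau(t-T_j)y_j=W(t)-\zeta_0(t)+\mathrm{err}(t),\tag{24}$$

where $W(t)$ is $\mathcal F_{t-r_0}$-measurable. By (14) and (21),

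$$\bar{\mathbb E}|\mathrm{err}|\lesssim\sqrt{r_0N\log N}+\tau^{-1/2}\log^2N\lesssim\sqrt N.$$

*Step 4: Conclusion.* Let $\mathcal G$ be the event that $\chi_\tau*dJ^1\le(1+\eta)n$ and $|\mathrm{err}|\le\sqrt N(\log N)^{1/4}$. Its time-averaged probability tends to one. Let $W_A$ be $W/\sqrt{N\log N}$ truncated to $[-A,A]$. On $\{|\tilde\zeta|\le A\}$, truncation only reduces the distance to $\tilde\zeta$. Since $W_A$ is orthogonal to $\tilde\zeta$,

$$\frac{\bar{\mathbb E}[(W-\zeta_0)^2;\mathcal G]}{N\log N}\ge\bar{\mathbb E}\tilde\zeta^2-4A^2\,\bar{\mathbb E}1_{\mathcal G^c}-4\,\bar{\mathbb E}[\tilde\zeta^2;|\tilde\zeta|>A].$$

Let $N\to\infty$ and then $A\to\infty$. Step 2 and (24) give $\bar{\mathbb E}[\Xi^2;\mathcal G]\ge(1-o(1))\Psi N\log N/(2\pi)$. On the other hand,

$$\Xi(t)^2\le s^2\,(\chi_\tau*dJ^1)(t)\sum_{T_j\le t}\chi_\tau(t-T_j)y_j^2.\tag{25}$$

It follows that

$$H^{-1}\mathbb E\sum_{T_j\le H}y_j^2\ge\frac{1-o(1)}{1+\eta}\cdot\frac{\Psi\log N}{2\pi bs^2}.$$

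Insert this in (20) and let $\eta\downarrow0$. □

## 5. Fullest-First Policies

When the warehouse fills, our policy lowers the fullest part to a level close to $Q$. A small feedback correction to this level ensures that slow oscillations do not build up. The next lemma supplies the correction.

**Lemma 3.** *There is a real function $G$, independent of $N$, with $G(0)=0$, $|G|+|G'|\lesssim e^{-\gamma t}$, and $|\hat G|\lesssim(1+|p|)^{-3}$ on $\mathcal D$, such that*

$$P(p):=u_p'(S)+\hat G(p)u_p'(Q)$$

*is analytic and has no zeros in $\mathcal D$.*

*Proof.* Let $\psi_p$ solve $\frac12\psi''-\mu\psi'-p\psi=-1$ on $[Q,S]$ with zero boundary values. We have $\Gamma u_p'-pu_p'=-1$ and $\int_Q^Su_p'=0$. Green's identity gives

$$u_p'(S)\psi_p'(S)-u_p'(Q)\psi_p'(Q)=2\int_Q^S\psi_p.\tag{26}$$

The function $\psi_p$ is the Laplace transform of the survival probability in $(Q,S)$ of Brownian motion with drift $-\mu$. That probability decreases in time and vanishes at $S$. Its integral over $[Q,S]$ and its inward derivative at $S$ are therefore nonincreasing in time. They are also positive, integrable, and analytic in time, and hence strictly decreasing.

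The Laplace transform of such a function has no zero with $\operatorname{Re}p\ge0$. This is clear for real $p$. Otherwise, pair successive half-periods of the sine in its imaginary part. Thus neither $\int\psi_p$ nor $\psi_p'(S)$ vanishes in the closed right half-plane.

Put $\hat G(p)=-(1+p/\Omega)^{-3}\psi_p'(Q)/\psi_p'(S)$. The ratio $-\psi_p'(Q)/\psi_p'(S)$ tends to one as $p\to\infty$ in $\mathcal D$. By (12), $P$ has no large zeros in the closed right half-plane, uniformly in $\Omega\ge1$. On bounded subsets of that half-plane, (26) shows that $P$ converges uniformly to $2\int\psi_p/\psi_p'(S)$ as $\Omega\to\infty$. Fix a large $\Omega$ and then decrease $\gamma$. The properties of $G$ follow by inversion. □

From now on $\alpha=s\hat\chi_\tau/P$. By (12), this is a filter that satisfies the hypothesis of (19).

**The fullest-first policy.** The policy runs in episodes, with time reset to zero at the start of each. Divide $[0,S]$ into $N$ intervals of $\varpi$-mass $1/N$. An episode begins by moving part $i$ to the conditional mean $z^i$ of the $i$th interval, at total cost $O(N)$. Then $\sum_iz^i=M$, and

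$$\Big|\sum_if(z^i)-N\varpi(f)\Big|\le\text{total variation of }f.\tag{27}$$

Let $D(t)$ be the sum of $S-z_j$ over the subsequent downward adjustments up to time $t$. Put

$$e(t)=n^{-1}(G*dD)(t),\qquad\delta(t)=\sqrt n\,\big(S-\max_iZ^i_t\big).$$

The rules are as follows.

1. When a part reaches zero, raise it to $q$.
2. While the total is at least $M$, lower a fullest part to $Q+e(t)$.
3. End the episode at time $N$, or as soon as $|\delta|\ge w$ or $|e|\ge w^2/\sqrt n$.

The policy is feasible. Let $T_*$ be the length of an episode. Simultaneous adjustments are performed in order, and statements about all times include the intermediate states.

Below, all statements concern times $t\le T_*$, and all stochastic integrals are stopped at $T_*$. During the episode, $Z^i\le\bar S:=S+w/\sqrt n$ and $\varepsilon_j\lesssim w^2/\sqrt n$. An event is *negligible* if its probability is $O(N^{-A})$ for every $A$.

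We use a standard maximal estimate. Let $\mathcal M_\upsilon$ be stochastic integrals indexed by a box of fixed dimension and diameter at most $\Theta$, with $\Theta$ large. Suppose that on some event $\langle\mathcal M_\upsilon\rangle\le\Theta$ and $\langle\mathcal M_\upsilon-\mathcal M_{\upsilon'}\rangle\le\Theta|\upsilon-\upsilon'|$. If $x\ge\log\Theta$, then on that event, except with probability $e^{-x^2}$,

$$|\mathcal M_\upsilon|\lesssim x(1+\langle\mathcal M_\upsilon\rangle)^{1/2}\quad\text{for all }\upsilon.\tag{28}$$

To obtain this, apply $\mathbb P(|\mathcal M|>y,\langle\mathcal M\rangle\le r)\le2e^{-y^2/2r}$ for dyadic $r$ on a grid of mesh $\Theta^{-3}$, and then to increments on successively finer grids.

**Lemma 4.** *Outside a negligible event, the following hold throughout the episode.*

(a) *Each unit time interval contains $O(N)$ adjustments.*

(b) *An interval of length $n^{-1/2}$ centered at $z$, where $d(z)\le\min(q,s)/4$, contains $O(\sqrt n\,d(z)+w)$ parts. Hence $U\lesssim w^2$ and $\sum_iE_r(Z^i)\lesssim Nr$ for $r\ge w^2/n$.*

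(c) *Each time interval of length $r\ge w^2/n$ contains $O(wNr)$ adjustments.*

(d) *For $\tau\le r\le1$, $\ \sum_{i:Z^i\le S}\nu^\iota(r,Z^i)=Na_\iota\big(1+O(w^3/\sqrt{Nr})\big)$.*

(e) *For any given filter $\alpha'$, $|\zeta^{\alpha'}|\lesssim\sqrt N\log^3N$.*

*Proof.* (a) Between two adjustments of a part, its netput moves by at least $\min(q,s)/2$. The maximal numbers of such successive moves in a unit interval are independent across parts and have exponential moments. This also bounds the second moment of the number of adjustments in an episode by $O(N^4)$. Negligible events can therefore be ignored in the expectations below.

(b) Fix $t$ and the interval, and put $\epsilon=n^{-1/2}(d(z)+wn^{-1/2})$. Let $\psi(u,z')$ be the probability that the netput started at $z'$ stays in $(0,\bar S)$ until time $u$ and is then in the interval. The usual boundary estimate for the killed heat kernel gives $\psi(1,\cdot)\lesssim\epsilon$. It also gives $\psi(u,z_j')\lesssim\epsilon$ for $u\le1$, because every target $z_j'$ is at least a fixed distance from the interval.

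For $t<1$ we also have $\sum_i\psi(t,z^i)\lesssim N\epsilon$. Indeed, $\psi(t,\cdot)$ is log-concave by Prékopa's theorem, so its variation is at most $2$ and (27) applies. Moreover, $\varpi(\psi(t,\cdot))\lesssim\epsilon$, because $\varpi(z')\lesssim e^{\mu z'}\sin(\pi z'/\bar S)$ and the killed forward semigroup decreases the latter function.

On $[(t-1)^+,t]$, the product $\prod_i(1+\psi(t-u,Z^i_u))$ starts below $e^{O(N\epsilon)}$. It is a local martingale between adjustments, and each adjustment multiplies it by at most $1+O(\epsilon)$. Its final value is $2$ raised to the number of parts in the interval. Since $N\epsilon\gtrsim w$, part (a) and Markov's inequality prove the bound for this time and interval. A union bound over grids of polynomial size, together with the Brownian modulus of continuity, gives (b).

(c) In time $w^2/n$, no netput moves more than $w\log N/\sqrt n$, outside a negligible event. By (b), only $O(w^2\log^2N)$ parts can be adjusted in that time, each at most once.

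(d) Use (16) with a counting function of the second kind. By (b) and (15), the quadratic variation is $O(N/r)$, so (28) bounds the martingale by $O(\sqrt{N/r}\log^2N)$. By (c), adjustments contribute $O(w^3\sqrt{N/r})$. Parts above $S$ contribute $O(w^2/r)$, and by (27) the initial term is $O(1/r)$.

(e) By (b) and (14), the quadratic variation is $O(N\log N)$. Apply (28) with $x=\log^2N$. □

We also record that, for $0<z<S$ and $r\le1$,

$$\nu^\iota(r,z)=\big(\text{density at }r\text{ of the netput's first passage from }z\text{ to }\iota S\big)+O(r).\tag{29}$$

Indeed, by Lemma 1 the two transforms differ by a rapidly decreasing function on $\operatorname{Re}p=1$. The difference of the densities is therefore smooth on $\mathbb R$ and vanishes for $r\le0$.

The next two results use *microscopic units*. Time is multiplied by $n$, and part $i$ has position $y^i=\sqrt n(S-Z^i)$, so that $\delta=\min_iy^i$. Put $\ell=w^{30}$. Fix a deterministic time $t_1\ge0$ and let $t_0=(t_1-\ell)^+$. Let $x$ be either $(\log N)^{1/20}$ or $\log^2N$. An event is *exceptional* if it is contained in the union of a negligible event and one of probability $O(e^{-x})$.

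**Lemma 5.** *Outside an exceptional event, for $t_0\le t\le t'\le t_1$,*

$$|Y(t)|\lesssim x^2,\qquad|J^1(t')-J^1(t)-(t'-t)|\lesssim x\sqrt{t'-t}+x^2.$$

*Proof.* Let $V=\sum_iX^i+qJ^0$ be the cumulative inflow. We claim that on $[(t_1-2\ell)^+,t_1]$,

$$V(t')-V(t)=s(t'-t)+O\big(x\sqrt{1+t'-t}\big).\tag{30}$$

The sum $\sum_iX^i$ has drift $\mu/b$ and variance $1/b$ per unit of microscopic time, so (28) applies to it.

For $J^0$, condition on the state at time $t_-=(t_1-\ell^3)^+$. Outside a negligible event, no netput moves by $N^{-1/3}$ between $t_-$ and $t_1$. The parts raised in this period are then exactly those whose uncontrolled paths hit zero. These hitting times are conditionally independent. Their expected number in $(t,t']$ is $(a/b)(t'-t)+O(1)$. If $t_->0$, this follows from Lemma 4(d) and (29). If $t_-=0$, it follows from (27) and (29), since the probability of hitting zero by a given time is monotone in the starting level. Bernstein's inequality at integer times and the identity $\mu+aq=bs$ now give (30).

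Just after a downward adjustment, $Y\le s+1$. Until the next one, the change in $Y$ is minus the change in $V$. Always $Y\ge-q$. There is a downward adjustment at time zero. Using (30) with $x=\log^2N$ for all integer $t_1$, we see that no gap between downward adjustments exceeds $O(\log^4N)$, outside a negligible event. Thus the gap containing $t\ge t_0$ begins within the range of (30), and

$$Y(t)\le s+1+\sup_{r\ge0}\big(O(x\sqrt{1+r})-sr\big)\lesssim x^2.$$

Each downward adjustment removes $s+O(w^2/\sqrt n)$ units, so the bound on $J^1$ follows from (30). □

The main step is to show that, over short periods, the trigger moves much less than $\sqrt{\log N}$ in microscopic units.

**Proposition 2.** *Outside an exceptional event, there is a number $\Lambda=O(w)$, equal to zero if $t_0=0$, such that*

$$|\delta(t)-\Lambda|\le x^7\qquad\text{for }(t_1-w^{13})^+\le t\le t_1.$$

*Proof. Step 1: An identity for the smoothed density.* Call a part *near* if $y^i(t_0)\le\ell$ and it has not been lowered since. (If $t_0=0$, we use the state before the adjustment at time zero and count that adjustment.) There are $O(\ell^2)$ near parts. By (28), each moves by $O(x\sqrt{1+r})$ in any time $r$ within $[t_0,t_1]$. Outside a negligible event, no other part reaches $y\le w$. Each downward adjustment thus removes the lowest near part, from a position $\delta_j\in[-w,w]$. In this proof, sums over $j$ run over downward adjustments.

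Let $\Phi_r$ be the centered normal density with variance $r$, and define

$$\rho(y,t)=\sum_{i\text{ near}}\Phi_1(y^i(t)-y).$$

By Lemma 4(b), $\rho(y,t)\lesssim|y|+w$. Itô's formula gives

$$\rho(y,t)=\sum_i\Phi_u(y^i(t_0)-y)-\sum_{t_0<T_j\le t}\Phi_{1+t-T_j}(\delta_j-y)+\mathcal M(y,t)+O(1),\tag{31}$$

where $u=1+t-t_0$. The $O(1)$ absorbs the drift, which is $O(n^{-1/2})$ per part. Since $(\Phi_r')^2\lesssim r^{-3/2}\Phi_r$, the stochastic integral $\mathcal M$ satisfies

$$\langle\mathcal M(y,t)\rangle\lesssim\int_0^{t-t_0}(1+r)^{-3/2}\big(\Phi_r*\rho(\cdot,t-r)\big)(y)\,dr.\tag{32}$$

Restrict attention to $|y|\le w^2$ and $(t_1-w^{14})^+\le t\le t_1$. On this box, (28) applies to $\mathcal M$ with $\Theta$ a power of $w$. We claim that, for some $\Lambda$ independent of $(y,t)$, the first sum in (31) equals

$$y-\Lambda+\int_0^u\Phi_r(0)\,dr+\int_u^\infty[\Phi_r(0)-\Phi_r(y)]\,dr+O(1).\tag{33}$$

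If $t_0=0$, then (9) and (27) show that the sum is, up to $O(1)$,

$$\int_0^\infty2y'\Phi_u(y'-y)\,dy'=y+|y|+\int_0^u\Phi_r(y)\,dr.$$

Because $|y|=\int_0^\infty[\Phi_r(0)-\Phi_r(y)]\,dr$, this is (33) with $\Lambda=0$.

If $t_0>0$, then $u=\ell+O(w^{14})$. By Lemma 4(b), the $u$-derivative and the second $y$-derivative of the sum are $O(\ell^{-1/2})=O(w^{-15})$. Its $y$-derivative at $(u,y)=(\ell,0)$ is $\sum_i(y^i/\ell)\Phi_\ell(y^i)$. This is a sum of first passage densities, apart from a contribution $O(w^2/\ell)$ of parts above $S$. By Lemma 4(d) and (29), it equals $1+O(w^{-12})$. The sum is therefore $y$ plus a constant plus $O(1)$. The two integrals in (33) are constant up to $O(1)$, which proves the claim.

Add fictitious adjustments at times $t_0-1,t_0-2,\dots$ with $\delta_j=0$, and disregard the real ones before $t_0$. Lemma 5 and summation by parts turn (31) and (33) into

$$\rho(y,t)=y-\Lambda+\mathcal R(y,t)+\mathcal M(y,t)+O(x^2),\tag{34}$$

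where

$$\mathcal R(y,t)=\sum_{T_j\le t}\big[\Phi_{1+t-T_j}(0)-\Phi_{1+t-T_j}(\delta_j-y)\big]\ge0.$$

In the same way, for $|y'|\lesssim w^2$,

$$\sum_{T_j\le t}\big[\Phi_{1+t-T_j}(0)-\Phi_{1+t-T_j}(y')\big]=|y'|+O(x^2).\tag{35}$$

In both sums, the terms with $t-T_j>w^{13}$ total $O(1)$. Fictitious adjustments more recent than this occur only if $t_0=0$, and then $\delta_j=\Lambda$. Taking $y=0$ in (34), and using (32) and (35), gives $\Lambda=O(w)$.

*Step 2: An improvement of the bounds.* Say that $\mathsf H(\Delta)$ holds from time $t'$ if, for all adjustments and times in $[t',t_1]\cap[0,\infty)$,

$$|\delta_j-\Lambda|\le\Delta,\qquad\rho(y,t)\le C_1(|y-\Lambda|+\Delta)\quad\text{for all }y.$$

Choose $C_1\ge3$ so large that $\mathsf H(\Delta_0)$ holds from $t_1-w^{14}$ for some $\Delta_0=O(w)$, and that $\rho\le C_1|y-\Lambda|$ whenever $|y|>w^2$.

Suppose that $\mathsf H(\Delta)$ holds from $t'$, where $x^7\le\Delta\le\Delta_0$. We show that from $t'+2w^{13}$ both $\mathsf H(0.9\Delta)$ and $|\delta-\Lambda|\le0.9\Delta$ hold.

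For $t\ge t'+w^{13}$ and $|y|\le w^2$, (32) and (35) give

$$|\mathcal M|\lesssim x\sqrt{|y-\Lambda|+\Delta},\qquad\mathcal R\le|y-\Lambda|+\Delta+O(x^2).$$

By (34), $\rho\le3|y-\Lambda|+2\Delta$, which gives the improved density bound.

Next, $\mathcal R\ge0$ gives $\rho\ge1$ at $y=\Lambda+C_2x\sqrt\Delta$, for a large constant $C_2$. Some near part must lie within $x$ of this point, because $\ell^2e^{-x^2/2}\to0$. Hence

$$\delta(t)\le\Lambda^+:=\Lambda+2C_2x\sqrt\Delta\le\Lambda+\Delta/10.$$

Finally, suppose that $\delta(t)<\Lambda-0.9\Delta$ at some $t\ge t'+2w^{13}$. Let $y\in[\Lambda-2\Delta,\Lambda-0.6\Delta]$. Combine (34), the inequality $\rho\ge0$, and (35) with $y'=\Lambda^+-y$. The result is

$$\sum_{0\le t-T_j\le w^{13}}\big[\Phi_{1+t-T_j}(\delta_j-y)-\Phi_{1+t-T_j}(\Lambda^+-y)\big]\lesssim x\sqrt\Delta.\tag{36}$$

Every term is nonnegative, since $\Lambda-\Delta\le\delta_j\le\Lambda^+$.

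Let $r_*=c_3\Delta^2/x^2$, with $c_3>0$ small. The part at position $\delta(t)$ was below $\Lambda-0.8\Delta$ throughout the preceding time $r_*$. (If $t_0=0$, this forces $t\ge r_*$, because all initial positions are nonnegative.) By Lemma 5, at least $r_*/2$ downward adjustments occurred in that period. Each removed the lowest part, so each had $\delta_j\in[\Lambda-\Delta,\Lambda-0.8\Delta]$.

Integrate (36) over $y$. Since $\sqrt{r_*}=o(\Delta)$, each of these adjustments contributes at least $1/2$. Thus $\Delta^2/x^2\lesssim x\Delta^{3/2}$, contrary to $\Delta\ge x^7$.

After $O(\log w)$ repetitions, $\Delta<x^7$. They use time $O(w^{13}\log w)$, which is less than $w^{14}-w^{13}$. □

We return to the original units and identify the slow motion of the trigger.

**Proposition 3.** *Outside a negligible event, throughout the episode,*

$$s\,\chi_\tau*dD=-\zeta^\alpha+O(\sqrt N).\tag{37}$$

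*Proof.* Apply (16) to $F=F^\alpha$. By (27), the initial term is $O(\tau^{-1/2})$. By Lemma 5, the term $\check\alpha*Y$ is $O(\tau^{-1/2}\log^4N)$. Parts above $S$ contribute $O(\tau^{-1/2}w^2\log N)$. Upward adjustments contribute nothing. A downward adjustment contributes

$$F_z(t-T_j,S)(S-z_j)+F_z(t-T_j,Q)\,e(T_j)$$

plus a Taylor remainder. By Lemma 4(c), the remainders total $O(\tau^{-1/2}w^5\log N)$. Since $\tau^{-1/2}=\sqrt N/w^6$, all these errors are $O(\sqrt N)$.

By Lemma 4(a), $|e|+|e'|\lesssim w/\sqrt n$. By (12) and (13), the derivative of $r\mapsto F_z(r,Q)e(t-r)$ is therefore $O(wn^{-1/2}e^{-\gamma r}(r+\tau)^{-3/2})$. Lemma 5, applied to successive windows, gives

$$|J^1(t)-J^1(t-r)-nr|\lesssim\log^4N\,\big(1+\sqrt{nr}+nr/\sqrt\ell\big).$$

Summation by parts then shows that

$$\sum_jF_z(t-T_j,Q)e(T_j)=n\,(F_z(\cdot,Q)*e)(t)+O(\sqrt N).$$

Now use $ne=G*dD$ and the identity $F_z(\cdot,S)+G*F_z(\cdot,Q)=s\chi_\tau$, which restates $\alpha P=s\hat\chi_\tau$. □

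*Proof of the upper bound in Theorem 1.* Divide the episode into blocks of length $\tau$, and apply Proposition 2 with $t_1$ at the right end of a block. The quantity $n^{-1/2}\chi_\tau*dD$ is a weighted sum of the $\delta_j$. Weights outside the window of Proposition 2 are exponentially small in $w$. By Lemma 5, the total weight is $1+O(1/w)$ if $t_0>0$, and it is bounded if $t_0=0$. So this quantity equals $\Lambda+O(x^7)$ on the block. By (37), outside an exceptional event,

$$\delta(t')=-\frac{\zeta^\alpha(t)}{s\sqrt n}+O(x^7)\qquad\text{for all }t,t'\text{ in the block}.\tag{38}$$

First take $x=\log^2N$. By Lemma 4(e), $|\delta|\lesssim\log^{14}N=o(w)$ up to and including $T_*$. Also $|e|\lesssim w/\sqrt n$. Hence $T_*=N$ outside a negligible event. By Lemma 4, condition (17) holds with $H=N$.

Continue $v$ beyond $S$ as a solution of the differential equation in (3). By Itô's formula, (3), and (4), the expected cost of an episode, including its start, is

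$$\mathcal L_N\,\mathbb ET_*+\mathbb E\Big[\theta\int_0^{T_*}Y\,dt+\sum_{j\text{ downward}}\Big(\frac{c+o(1)}2(S-z_j)^2+O(e(T_j)^2)\Big)\Big]+O(N).\tag{39}$$

Now take $x=(\log N)^{1/20}$. Then $x^{14}=o(\log N)$, and $e^{-x}$ is smaller than every fixed power of $1/w$. We estimate the three terms in the brackets.

*Unused space.* Lemma 5, with both values of $x$, gives $\bar{\mathbb E}Y\lesssim x^2+e^{-x}\log^4N=o(\log N)$.

*The trigger.* Outside a negligible event, each full block contains $(1+o(1))n\tau$ downward adjustments, so their squared offsets $(S-z_j)^2$ total $O(\tau w^2)$. Outside an exceptional event, (38) bounds this total by

$$(1+\eta)\int_{\text{block}}\frac{(\zeta^\alpha)^2}{s^2n}\,dt+O(\tau x^{14})$$

for any fixed $\eta>0$. Lemma 2(b) and (19) therefore give

$$\frac1N\,\mathbb E\sum_{j\text{ downward}}(S-z_j)^2\le(1+o(1))\frac{\Psi\log N}{2\pi bs^2}.$$

*The target.* We have $|G-G*\chi_\tau|\lesssim\tau e^{-\gamma t}$. Convolving (37) with $G$ gives $sne=-\zeta^{\hat G\alpha}+O(\sqrt N)$. Since $I(\hat G\alpha)=O(1)$, Lemma 2(b) gives $\bar{\mathbb E}e^2=O(1/N)$. Within a block, $e$ changes by $O(\tau w/\sqrt n)$. Hence $N^{-1}\mathbb E\sum_je(T_j)^2=O(1)$.

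Episodes are independent and identically distributed, apart from their $O(N)$ starting costs. Dividing (39) by $\mathbb ET_*\sim N$ gives $\mathrm{AC}\le\mathcal L_N+(C+o(1))\log N$. Together with §4, this proves Theorem 1. □

## 6. Several Types of Parts

Giving each type a fixed share of the warehouse would cost the sum of the constants in (7). Theorem 2 replaces this sum by a weighted mean. To attain it, we let the types trade space, so that each absorbs a fixed fraction of the total noise.

*Proof of Theorem 2.* Measure type $\kappa$ in units of $\sigma_\kappa$. Its netput then has unit variance, and one unit occupies space $\sigma_\kappa$. In these units, put

$$\mathcal V=\sum_\kappa N_\kappa\sigma_\kappa^2\Psi_\kappa,\qquad\mathcal W_\kappa=N_\kappa b_\kappa\sigma_\kappa^2s_\kappa^2/c_\kappa,\qquad\mathcal W=\sum_\kappa\mathcal W_\kappa.$$

The coefficient in (8) is $\mathcal V/(4\pi\mathcal W)$. We use the same $w$, $\tau$, and $\mathcal D$ for all types.

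*Lower bound.* The proof of Proposition 1 applies with each part's own function $\tilde v$. It gives (20) and (21), with $Y$ the total free space. Steps 1 and 2 of §4 do not involve $Y$ and apply to each type.

The filter used there is the same for all types. Multiply each type's identity (16) by $\sigma_\kappa$ and add. The inventory terms combine into $\check\alpha*Y$, so (24) holds for $\Xi=\sum\sigma_\kappa\Xi_\kappa$ and $\zeta_0=\sum\sigma_\kappa\zeta_{0,\kappa}$. The summands of $\zeta_0$ are orthogonal, so $\bar{\mathbb E}\zeta_0^2\sim\mathcal V\log N/(2\pi)$. Replace (25) by

$$\Xi^2\le\Big(\sum_\kappa\frac{\sigma_\kappa^2s_\kappa^2}{c_\kappa}\,\chi_\tau*dJ^1_\kappa\Big)\sum_{T_j\le t}c_{\kappa(j)}\,\chi_\tau(t-T_j)y_j^2,$$

where $\kappa(j)$ is the type adjusted at step $j$. By (22), the first factor is at most $(1+\eta)\mathcal W$ with probability tending to one. Step 4 of §4 now gives the lower bound in (8).

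*Upper bound.* Let $\beta_\kappa=\mathcal W_\kappa/\mathcal W$, and give type $\kappa$ the continuous adapted allowance

$$M_\kappa(t)=N_\kappa m_\kappa+\zeta_\kappa^{\hat\chi_\tau}(t)-\frac{\beta_\kappa}{\sigma_\kappa}\sum_{\kappa'}\sigma_{\kappa'}\zeta_{\kappa'}^{\hat\chi_\tau}(t).$$

Then $\sum_\kappa\sigma_\kappa M_\kappa(t)=M$. Each type follows the rules of §5 with its allowance in place of $M$, and all types restart when any one does. This policy is feasible. Lemma 4 holds for each type, since its proof does not use the value of $M$.

For $F=F^{\hat\chi_\tau}$, (13) and Lemma 4(b) give

$$\sum_iF_z(u,Z^i)^2\lesssim N,\qquad\sum_iF_{tz}(u,Z^i)^2\lesssim N(u+\tau)^{-2}.$$

An increment of $M_\kappa$ over time $r$ therefore has quadratic variation at most a constant times $Nr+\int_r^\infty Nr^2u^{-2}du=2Nr$. By (28), estimate (30) remains true with $V-M_\kappa$ in place of $V$. Lemma 5 and Proposition 2 follow as before, with $Y$ the unused allowance of the type.

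Let $\alpha_\kappa=s_\kappa\hat\chi_\tau/P_\kappa$. The proof of Proposition 3 acquires the extra term $\check\alpha_\kappa*(M_\kappa-N_\kappa m_\kappa)$, and gives

$$s_\kappa\,\chi_\tau*dD_\kappa=-\zeta_\kappa^{\alpha_\kappa(1-\hat\chi_\tau)}-\frac{\beta_\kappa}{\sigma_\kappa}\sum_{\kappa'}\sigma_{\kappa'}\zeta_{\kappa'}^{\alpha_\kappa\hat\chi_\tau}+O(\sqrt N).$$

All the martingale terms obey Lemma 4(e), so episodes again last until time $N$ outside a negligible event. The first term has mean square $O(N)$, because $I(\alpha_\kappa(1-\hat\chi_\tau))=O(1)$. By (19), the second has mean square at most $(1+o(1))\beta_\kappa^2\mathcal V\log N/(2\pi\sigma_\kappa^2)$. After convolution with $G_\kappa$, both have mean square $O(N)$.

The estimates following (39) now bound the excess cost by $(1+o(1))$ times

$$\sum_\kappa\frac{c_\kappa}{2s_\kappa^2N_\kappa b_\kappa}\cdot\frac{\beta_\kappa^2\mathcal V\log N}{2\pi\sigma_\kappa^2}=\frac{\mathcal V\log N}{4\pi}\sum_\kappa\frac{\beta_\kappa^2}{\mathcal W_\kappa}=\frac{\mathcal V\log N}{4\pi\mathcal W}.\qquad\square$$

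## 7. Concluding Remarks

The single-part control bands determine both the linear term and the logarithmic correction in the cost of a shared warehouse. The numerator in (8) is the rate at which the parts generate variance, including the variance of their own adjustments. The denominator measures how cheaply the curtailment triggers can release space. Under our policies, unused space accounts for only $o(\log N)$ of the excess cost. To leading order, the excess is the cost of curtailing slightly early or slightly late.

The results are asymptotic. We made no attempt to optimize the powers of $\log N$ in the proofs, and we claim no numerical accuracy for moderate $N$. We do not know the order of the next term, or whether the restarts can be omitted. The proofs also rely on the freedom to move the upper trigger in both directions. If a binding limit on each part's inventory, as in Ormeci et al. (2008), is imposed together with the shared limit, moving the trigger has a first-order cost. We expect a larger gap in that case, but have not proved it.

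## References

Anily, S. 1991. Multi-item replenishment and storage problem (MIRSP): Heuristics and bounds. *Oper. Res.* **39** 233–243.

Berestycki, J., É. Brunet, J. Nolen, S. Penington. 2022. Brownian bees in the infinite swarm limit. *Ann. Probab.* **50**. arXiv:2006.06486.

Dai, J. G., D. Yao. 2013. Brownian inventory models with convex holding cost, Part 1: Average-optimal controls. *Stochastic Systems* **3** 442–499.

Harrison, J. M., T. M. Sellke, A. J. Taylor. 1983. Impulse control of Brownian motion. *Math. Oper. Res.* **8** 454–466.

He, S., D. Yao, H. Zhang. 2017. Optimal ordering policy for inventory systems with quantity-dependent setup costs. *Math. Oper. Res.* **42** 979–1006.

Hong, Y., X. Zhang, Q. Xie, Y. Chen, W. Wang. 2026. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

Minner, S., E. A. Silver. 2005. Multi-product batch replenishment strategies under stochastic demand and a joint capacity constraint. *IIE Trans.* **37** 469–479.

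Ormeci, M., J. G. Dai, J. Vande Vate. 2008. Impulse control of Brownian motion: The constrained average cost case. *Oper. Res.* **56** 618–629.

Siboni, M., P. Sasorov, B. Meerson. 2021. Fluctuations of a swarm of Brownian bees. arXiv:2106.11619.

Weber, R. R., G. Weiss. 1990. On an index policy for restless bandits. *J. Appl. Probab.* **27** 637–648.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.

Zhao, X., F. Fan, X. Liu, J. Xie. 2007. Storage-space capacitated inventory system with $(r,Q)$ policies. *Oper. Res.* **55** 854–865.
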